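# Near-Quadratic Updates for Minimum-Cut Based Graph Clustering Outside a Critical Window

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to maintain a clustering of a weighted undirected graph that satisfies the bicriteria of Flake, Tarjan and Tsioutsiouliklis while edges and vertices are inserted and deleted. Saha and Mitra claimed an update time cubic in the cluster size, but their algorithm was later shown to be incorrect. We know of no correct algorithm with a bound in terms of the cluster size.

For polynomially bounded integer weights, we give a randomized algorithm that takes $\tilde O(k^2)$ time per update with high probability, plus the time to erase the edges of a deleted vertex. Here $k$ is the size of the largest cluster of the static algorithm, and $\tilde O$ hides polylogarithmic factors and a polynomial in $1/\varepsilon$. The bound holds on every graph if the inter-cluster criterion is relaxed by a factor $1+\varepsilon$. It holds with both criteria exact unless the clustering parameter lies within a factor $1+\varepsilon$ above one critical value of the graph.

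We also give two reductions. Under the combinatorial Boolean matrix multiplication conjecture, no exact combinatorial algorithm with truly subcubic preprocessing can lower the exponent 2 or remove the exception.

## 1 Introduction

A good cluster of a graph is hard to split and only loosely attached to the remaining vertices. Flake, Tarjan and Tsioutsiouliklis [6] expressed both demands with one parameter $\alpha>0$. Let $c(P,Q)$ be the total weight of the edges between $P$ and $Q$ in a graph $G=(V,E)$ with $n$ vertices and $m$ edges. Every cluster $S$ is required to satisfy

$$c(P,Q)\ge\alpha\min\{|P|,|Q|\}\quad\text{for every bipartition }(P,Q)\text{ of }S, \tag{1}$$

$$c(S,V\setminus S)\le\alpha|V\setminus S|. \tag{2}$$

This paper concerns the cost of keeping (1) and (2) true while the graph changes.

### 1.1 Previous Work on Cut Clustering

The Cut-Clustering algorithm of [6] obtains such a partition from a minimum-cut tree. These trees can now be computed in almost linear time, even deterministically [1]. Hamann, Hartmann and Wagner [9] described the clusters as *source communities* and studied their nesting properties, which we use throughout.

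Local algorithms look for a cut near a given vertex without reading the whole graph. Veldt, Gleich and Mahoney [18] solve flow problems on a growing explored region. Forster et al. [7] send flow to random endpoints, with a running time that depends on the cut value. Nalam and Saranurak [12] handle weighted graphs, but their method finds extreme sets, and clusters need not be extreme sets. Our search draws on the ideas of [18] and [7].

### 1.2 Dynamic Graphs and Incremental Clustering

Saha and Mitra [14] proposed to maintain (1) and (2) by reclustering only the one or two clusters touched by an update. They stated a worst-case time cubic in the largest cluster size, and asked whether sublinear time is possible. Görke, Hartmann and Wagner [8] showed that the algorithm is incorrect.

A small example shows the difficulty. Join each of two hubs to each of $n-2$ further vertices with weight $0.6\alpha$. The singletons satisfy (1) and (2). Now insert an edge of weight $\alpha n$ between the hubs. Criterion (2) puts the hubs in one cluster. Every vertex outside that cluster adds $1.2\alpha$ to its boundary, so the only admissible partition is $\{V\}$.

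Correct dynamic algorithms appear in [8] and, for hierarchies of clusterings, in [5]. They save flow computations by reusing old cuts, but their flow problems are not bounded in size by the clusters. Dynamic expander hierarchies [16] have subpolynomial update time but only approximate cuts within a factor $m^{o(1)}$. To our knowledge, the best worst-case bound for (1) and (2) has remained that of recomputation, which reads the whole graph.

### 1.3 Contribution

Let $k_\alpha(G)$ be the size of the largest cluster that Cut-Clustering produces. Fix $\varepsilon\in(0,1]$ and call $G$ **critical** if

$$k_\alpha(G)\le n/2<k_{\alpha/(1+\varepsilon)}(G).$$

For a given graph, all such values of $\alpha$ lie in one interval $[\alpha^*,(1+\varepsilon)\alpha^*]$. Let $k$ be the larger of the values of $k_\alpha$ before and after an update. For polynomially bounded integer weights, our results are as follows.

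- We maintain (1) and (2) exactly on all graphs. An update between non-critical graphs takes $\tilde O(k^2)$ time with high probability, plus the time to erase the edges of a deleted vertex. If (2) is relaxed by a factor $1+\varepsilon$, this bound holds for every update (Theorem 1).
- We reduce triangle detection and Boolean matrix multiplication to the exact problem (Theorem 2). Assume the combinatorial matrix multiplication conjecture, and consider combinatorial algorithms with truly subcubic preprocessing. For these, the exponent 2 is optimal, so the question of [14] has a negative answer. They also need worst-case time $n^{1-o(1)}$ on some graphs with $k\le3$.
- If no set of $K+1$ vertices has expansion at least $\alpha/2$, for a known $K$ with $n\ge2K^3+K$, then polylogarithmic amortized time per edge update suffices (Proposition 1).

Our $k$ is a property of the graph and bounds the size of every maintained cluster, whereas [14] measures the clusters of its own algorithm. The results are theoretical, and the hidden factors are large.

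### 1.4 Organization

Section 2 collects the facts about static clustering that we need. Section 3 gives the dynamic algorithm, its running time and its quality guarantee. Section 4 contains the reductions, and Section 5 concludes.

## 2 Clustering Using Minimum Cuts

### 2.1 Preliminaries

Let $N$ bound the number of vertices at all times. The weights $w(u,v)$ and the algorithm's parameter $\alpha$ are integers of size $N^{O(1)}$. Rational values are handled by scaling. The notation $\tilde O$ hides factors polynomial in $\log N$ and $1/\varepsilon$. "With high probability" (w.h.p.) means with probability $1-N^{-\gamma}$ for any desired constant $\gamma$.

Write $c(S)=c(S,V\setminus S)$ and

$$f(S)=c(S)+\alpha|S|.$$

This is the value of the cut $S$ after a sink $t$ is joined to every vertex with weight $\alpha$. Like every undirected cut function, it satisfies

$$f(A)+f(B)\ge f(A\cap B)+f(A\cup B),\qquad f(A)+f(B)\ge f(A\setminus B)+f(B\setminus A). \tag{3}$$

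We use three known tools on undirected graphs with $s$ vertices and $e$ edges. The accuracy $\sigma$ will be a constant multiple of $\varepsilon$.

- **Sparsification [3].** In $\tilde O(s+e)$ time one can find a reweighted subgraph with $\tilde O(s)$ edges that w.h.p. preserves every cut within a factor $1\pm\sigma$.
- **Approximate flow [13].** In $\tilde O(s+e)$ time one can find a flow that w.h.p. has at least $1-\sigma$ times the maximum value. It can be made acyclic within the same bound [15].
- **Isolating cuts [11, Lemma 1.9].** Given a set of terminals, consider for each terminal the inclusion-minimal side of a minimum cut separating it from the others. These sets are disjoint, and all can be found with $O(\log s)$ maximum flows on $O(s)$ vertices. This lemma is due to Li and Panigrahi and, independently, to Abboud, Krauthgamer and Trabelsi. By [4, Theorem 1.1], the time is $\tilde O(s^2)$ w.h.p. A maximum flow can be verified, so we may assume that the output is always correct.

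### 2.2 Clustering Algorithm

**Definition 1** (cf. [9]). A set $S$ is a *community* with source $\rho\in S$ if $f(S')>f(S)$ whenever $\rho\in S'\subsetneq S$.

Singletons are communities. For $x\in X\subseteq V$, let $M_X(x)$ be the inclusion-minimal minimizer of $f$ among the sets $S$ with $x\in S\subseteq X$. It is unique by (3), and it is a community with source $x$. The next lemma is essentially from [6, 9].

**Lemma 1.** *Let $S\subseteq X$ be a community with source $\rho$, let $x\in X$, and let $M=M_X(x)$.*

1. *If $\rho\in M$, then $S\subseteq M$.*
2. *If $\rho\notin M$ and $x\notin S$, then $S\cap M=\emptyset$.*
3. *$S$ remains a community when $\alpha$ is decreased.*

*Proof.* In the first case $f(M\cup S)\ge f(M)$. By (3), $f(M\cap S)\le f(S)$, which forces $M\cap S=S$.

In the second case $f(S\setminus M)\ge f(S)$. By (3), $f(M\setminus S)\le f(M)$. Since $x\in M\setminus S$, this forces $M\setminus S=M$.

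Finally, decreasing $\alpha$ increases $f(S')-f(S)$ for every $S'\subsetneq S$. □

Thus any two of the sets $M_V(x)$ are nested or disjoint. The maximal ones partition $V$, and we call them the *static clusters*. They are the output of Cut-Clustering when ties are broken towards smaller sets [6, 9], and they define $k_\alpha(G)$. By part 1, **every community lies inside a static cluster**.

By part 3, $k_\alpha(G)$ is non-increasing in $\alpha$. The interval in Section 1.3 is therefore given by $\alpha^*=\sup\{\beta:k_\beta(G)>n/2\}$.

### 2.3 Clustering Quality

Criterion (2) is equivalent to $f(S)\le\alpha n$. Every static cluster satisfies it, because $f(M_V(x))\le f(V)=\alpha n$.

**Lemma 2** ([6]). *Every community satisfies (1).*

*Proof.* Let $(P,Q)$ be a bipartition of $S$ with the source in $P$. Then
$$0<f(P)-f(S)=c(P,Q)-c(Q,V\setminus S)-\alpha|Q|.\qquad□$$

Above the critical window, (2) holds with room to spare.

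**Lemma 3.** *If $k_{\alpha/(1+\varepsilon)}(G)\le n/2$, then every static cluster has $f\le(1-\varepsilon/4)\alpha n$.*

*Proof.* Put $\beta=\alpha/(1+\varepsilon)\le(1-\varepsilon/2)\alpha$. For a vertex $x$, let $T$ be its static cluster for the parameter $\beta$. Then $c(T)+\beta|T|\le\beta n$ and $|T|\le n/2$. Hence
$$f(M_V(x))\le f(T)\le\beta n+(\alpha-\beta)n/2\le(1-\varepsilon/4)\alpha n.\qquad□$$

## 3 Dynamic Clustering with Local Minimum Cuts

An *update* changes the weight of one edge, inserts an isolated vertex, or deletes a vertex with its edges. Weight changes include edge insertions and deletions.

**Theorem 1.** *There is a randomized algorithm that explicitly maintains a partition of $V$ under updates, after $\tilde O(n^2)$ preprocessing. It runs in either of two modes. For an update from $G$ to $G'$, let $k=\max\{k_\alpha(G),k_\alpha(G')\}$.*

- **Exact mode.** *All clusters always satisfy (1) and (2). The update takes $\tilde O(k^2)$ time if neither $G$ nor $G'$ is critical, and $\tilde O(n^2)$ time otherwise.*
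- **Relaxed mode.** *All clusters always satisfy (1) and $c(S)\le(1+\varepsilon)\alpha|V\setminus S|$. Every update takes $\tilde O(k^2)$ time.*

*Deleting a vertex costs a further $O(\log N)$ per incident edge. The time bounds hold w.h.p. for each update, even against an adaptive adversary. The algorithm need not know $k$.*

### 3.1 Intuition

We keep every cluster a community. This gives (1), and it makes our partition a refinement of the static one. After an update we break the affected clusters into single vertices, called *seeds*, and cover the seeds with new communities of small $f$.

Suitable sets exist inside an unknown region $U$ of at most $4k$ vertices. Vertices may have degree close to $n$, so we cannot find $U$ by scanning neighbours. Instead, we send as much flow as possible from a seed out of the explored set $X$. If the flow is small, then $X$ already contains a small cut around the seed. If it is large, then it exceeds the value of the unknown cut, so a noticeable fraction of it leaves $X$ directly into $U$. Sampling a unit of flow therefore often finds a vertex of $U$.

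After $\tilde O(k)$ flows on sparsified graphs, each costing $\tilde O(k)$, the set $X$ is large enough. We then compute the new clusters exactly inside $X$.

### 3.2 Algorithm

Set $\eta=\varepsilon/16$, $\sigma=\eta/4$ and $B=\lceil1/\eta\rceil$. Let $\theta=1$ in exact mode and $\theta=1+4\eta$ in relaxed mode. With $n$ the current number of vertices, put

$$\tau_i=(\theta-i\eta)\alpha n.$$

**Definition 2.** A set is *good* if $f\le\tau_1$. A graph is *loose* if all its static clusters have $f\le\tau_4$.

In relaxed mode $\tau_4=\alpha n$, so every graph is loose. In exact mode, Lemma 3 shows that a non-critical graph is loose or has $k_\alpha>n/2$.

Each vertex stores its cluster and a balanced search tree of its edges with subtree weight sums. Clusters are kept in two heaps, ordered by $f$ and by size. There is also one Boolean flag. The following invariants hold between updates, as Section 3.4 shows.

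- **(I1)** Every cluster is a community.
- **(I2)** If the flag is off, then for every integer $j\ge0$ at most $Bj$ clusters have $f>\theta\alpha n-j\alpha$. If it is on, every cluster has $f\le\alpha n$.

Deleting a vertex lowers the threshold $\alpha n$ for all clusters at once. Invariant (I2) ensures that only a few clusters need attention when this happens.

**Exploring.** The network $\mathcal N(X)$ consists of a $(1\pm\sigma)$ cut sparsifier of $G[X]$ and a sink $t$. Each $y\in X$ is joined to $t$ with capacity $\kappa_y=\alpha+c(\{y\},V\setminus X)$. The procedure in Figure 1 grows $X$ from the seed set $A$. A cluster $C$ enters $X$ only after it has been sampled $|C|$ times, so $|X|$ is at most $|A|$ plus the number of samples.

```
EXPLORE(A)
begin
  X := A; every cluster has counter 0
  For each x in A, repeat
    Find an acyclic (1-σ)-approximate maximum x-t flow in N(X)
    Let F be its value and φ(y) its flow on the edge (y,t)
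    If F ≤ τ2, go on to the next x
    If n samples have been drawn in this call, fail
    Draw a sample:
      Choose y in X with probability φ(y)/F
      Choose v outside X with probability w(y,v)/κ(y),
        or no vertex with probability α/κ(y)
    If a vertex v was chosen
      Increase the counter of the cluster C of v
      If the counter equals |C|, set X := X ∪ C
  Return X
end
```
**Figure 1. Exploration by sampling a flow**

**Covering.** The procedure in Figure 2 adapts the cut-threshold algorithm of Li and Panigrahi [11]. Its input $X$ is a union of clusters, and each vertex of $A\subseteq X$ is a singleton cluster. The sets $S_x$ are the isolating cuts for the terminals $R\cup\{t\}$ in the unsparsified version of $\mathcal N(X)$.

```
COVER(X, A, τ)
begin
  Repeat Θ(log² N) times
    Choose i uniformly from 1, ..., ℓ, where ℓ = ⌊log2 n⌋ + 1
    Put each vertex of A in a new set R with probability 2^(-i)
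    For all x in R, compute S_x := M_Z(x), where Z = X - (R - {x})
    For each x in R with f(S_x) ≤ τ
      Replace the clusters inside S_x by S_x
      A := A - S_x
  Return A
end
```
**Figure 2. Covering the seeds**

These two procedures are combined in Figure 3. Preprocessing is one call to REBUILD.

```
REPAIR(A)
begin
  Split A into singleton clusters
  X := EXPLORE(A)
  If EXPLORE failed, or COVER(X, A, τ1) is nonempty
    Call REBUILD and end the current update
end

REBUILD
begin
  Split V into singleton clusters
  A := COVER(V, V, min(τ1, αn))
  While A is nonempty, A := COVER(V, A, αn)
  Turn the flag on if some cluster is not good, and off otherwise
end
```
**Figure 3. Local repair and global rebuilding**

An update is first applied to the graph. If the flag is on, we call REBUILD and stop. Otherwise we proceed as follows, where $C_v$ denotes the cluster of $v$.

**1–2. Edge Insertion and Deletion.** After a change of $w(u,v)$, call REPAIR$(C_u\cup C_v)$.

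**3. Vertex Insertion.** Make the new vertex a singleton cluster.

**4. Vertex Deletion.** After deleting $z$, adjust the stored values of $f$ along its edges and call REPAIR$(C_z\setminus\{z\})$. Then, $2B$ times, call REPAIR on a cluster with the largest current $f$.

Finally, if some cluster has more than $n/2$ vertices, call REBUILD.

### 3.3 Time Complexity

This subsection uses the fact that all clusters are communities whenever EXPLORE or COVER runs. The proof of that fact in Section 3.4 does not depend on any time bound. The first lemma follows the sampling analysis of [11].

**Lemma 4.** *W.h.p., COVER$(X,A,\tau)$ takes $\tilde O(|X|^2)$ time and removes from $A$ every $x$ with $f(M_X(x))\le\tau$.*

*Proof.* The network is built with $O(|X|^2)$ look-ups, and each round is one isolating-cuts computation. This gives the time bound.

At the start of a round, let $A'=\{x\in A:f(M_X(x))\le\tau\}$. For $x\in A'$ put $a_x=|M_X(x)\cap A|$. All these $a_x$ vertices lie in $A'$, since $M_X(x)$ is a candidate set for each of them.

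With probability $1/\ell$, the chosen $i$ satisfies $2^{i-1}\le a_x<2^i$. Given this, the event $R\cap M_X(x)=\{x\}$ has probability
$$2^{-i}(1-2^{-i})^{a_x-1}\ge 2^{-i}/4\ge1/(8a_x).$$
On this event $S_x=M_X(x)$, and $S_x$ removes $a_x$ vertices of $A'$.

The sets $S_x$ are disjoint, so a round removes at least $|A'|/(8\ell)$ vertices of $A'$ in expectation. After $\Theta(\log^2N)$ rounds, the expected size of $A'$ is at most $N^{-\gamma}$. □

Hence REBUILD takes $\tilde O(n^2)$ time w.h.p. On a loose graph it leaves the flag off w.h.p., because $\tau_4\le\min\{\tau_1,\alpha n\}$.

**Lemma 5.** *If EXPLORE$(A)$ draws $q$ samples, then $|X|\le|A|+q$ and its time is $\tilde O((|A|+q)^2)$.*

*Proof.* The size bound follows from the counter rule. Put $s=|A|+q$. Counters are created only when first used.

When a vertex enters $X$, look up its edges to the earlier vertices of $X$. Mask these edges in both search trees until the call ends. This costs $O(s^2\log N)$ in total. The trees then give $\kappa_y$, and a random neighbour outside $X$, in $O(\log N)$ time.

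Let $E_i$ be the set of edges from the $i$-th vertex of $X$ to earlier vertices. Whenever a dyadic interval $I$ of indices is complete, sparsify $\bigcup_{i\in I}E_i$ from its original edges with fresh randomness. There are at most $2s$ such intervals, and each edge belongs to $O(\log s)$ of them. The total cost is $\tilde O(s^2)$.

The current index range is a disjoint union of $O(\log s)$ complete dyadic intervals. The union of their sparsifiers is a $(1\pm\sigma)$ sparsifier of $G[X]$ with $\tilde O(s)$ edges. There are at most $s+1$ flow computations, each of cost $\tilde O(s)$. □

The next lemma is the main step.

**Lemma 6.** *Suppose that, once $A$ is split into singletons, there is a union of clusters $U$ with the following property: every $x\in A$ lies in a set $T_x\subseteq U$ with $f(T_x)\le\tau_4$. Then REPAIR$(A)$ takes $\tilde O(|U|^2)$ time w.h.p.*

*Proof.* W.h.p. all sparsifiers and flows meet their guarantees. Consider a sample drawn for the seed $x$ from such a flow, so that $F>\tau_2$. Put $T=T_x$ and $Y=T\cap X$.

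The flow is acyclic, so $0\le\varphi(y)\le\kappa_y$ and $\sum_y\varphi(y)=F$. Assign mass $\varphi(y)w(y,v)/\kappa_y\le w(y,v)$ to the outcome $(y,v)$. Assign mass $\varphi(y)\alpha/\kappa_y\le\alpha$ to the outcome in which $y$ is chosen but no vertex $v$ is. Each outcome has probability equal to its mass divided by $F$.

Let $\mu$ be the mass of the outcomes with $y\in Y$ and $v\in T\setminus X$. Since $x\in Y$, the net flow out of $Y$ is $F$. At most $(1+\sigma)c(Y,X\setminus T)$ of it uses edges of the sparsifier. Therefore
$$F\le(1+\sigma)\,c(Y,X\setminus T)+\alpha|Y|+c\big(Y,V\setminus(X\cup T)\big)+\mu\le(1+\sigma)f(T)+\mu.$$
As $(1+\sigma)\tau_4\le\tau_3$, the sample lands in $U\setminus X$ with probability at least
$$\frac{\mu}{F}\ge1-\frac{\tau_3}{\tau_2}=\frac{\eta}{\theta-2\eta}\ge\frac{\eta}{2}.$$
This holds whatever the earlier samples were.

A cluster $C\subseteq U$ is sampled at most $|C|$ times, so at most $|U|$ samples land in $U$. By a Chernoff bound, the number of samples is $O((|U|+\log N)/\eta)$ w.h.p. By Lemma 5, EXPLORE takes $\tilde O(|U|^2)$ time and $|X|=\tilde O(|U|)$.

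If EXPLORE fails, it has drawn $n$ samples. Then $n=\tilde O(|U|)$, and REBUILD is within the bound.

Otherwise, for each seed $x$ there was a moment at which
$$(1-\sigma)^2f(M_X(x))\le F\le\tau_2.$$
Since $\tau_2\le(1-2\sigma)\tau_1$, this gives $f(M_X(x))\le\tau_1$, which remains true as $X$ grows. By Lemma 4, COVER removes all seeds in $\tilde O(|U|^2)$ time w.h.p. □

*Proof of the time bounds in Theorem 1.* An update makes at most $2B+1$ calls to REPAIR, each with at most $n$ samples, and at most one call to REBUILD. It therefore takes $\tilde O(n^2)$ time w.h.p. on any graph. This is $\tilde O(k^2)$ if $G$ or $G'$ has a static cluster containing more than half of its vertices. The same observation pays for the final REBUILD, because a maintained cluster lies inside a static one.

It remains to treat the case in which $G$ and $G'$ are both loose. The flag can be on only if a REBUILD on $G$ set it, so it is off w.h.p. Vertex insertion takes $O(\log N)$ time. For each call to REPAIR we exhibit a set $U$ for Lemma 6 with $|U|\le4k$. Let $f$ and $f'$ refer to $G$ and $G'$, and let $D_x$ and $D'_x$ be the static clusters of $x$ in these graphs.

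*Edge update at $(u,v)$.* Take
$$U=D_u\cup D_v\cup D'_u\cup D'_v.$$
Every cluster outside $A=C_u\cup C_v$ is a community in both graphs. It thus lies inside a static cluster of each graph, so $U$ is a union of current clusters.

For $x\in A\subseteq D_u\cup D_v$, take $T_x=D'_x$. Then $f'(T_x)\le\tau_4$. If $T_x$ contains $u$ or $v$, it is $D'_u$ or $D'_v$. Otherwise $f$ and $f'$ agree on all its subsets, so it is a community in $G$. It then lies in $D_x$, which is $D_u$ or $D_v$. In both cases $T_x\subseteq U$.

*Deletion of $z$.* For the first call take $U=T_x=D_z\setminus\{z\}$, which is a union of current clusters. If $G$ has $n_0$ vertices, then
$$f'(U)\le f(D_z)-\alpha\le(\theta-4\eta)\alpha n_0-\alpha\le(\theta-4\eta)\alpha(n_0-1),$$
because $\theta-4\eta\le1$. The right side is $\tau_4$ for $G'$. In each later call, $A$ is a community of $G'$, and we take $U=T_x$ to be the static cluster of $G'$ containing it.

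Every call uses fresh randomness, so the bounds hold against an adaptive adversary. □

### 3.4 Proof of Clustering Quality

The statements of this subsection hold for every outcome of the random choices.

**Lemma 7.** *If all clusters are communities when COVER starts, then it keeps the clusters a partition of $V$ into communities.*

*Proof.* The sets $S_x$ of one round are disjoint communities. We must show that each is a union of clusters. Let $C\subseteq X$ be a cluster with at least two vertices. It contains no vertex of the current set $A$. Hence $x\notin C$ and $C\subseteq X\setminus(R\setminus\{x\})$. By Lemma 1, applied within this last set, $C$ is contained in $S_x$ or disjoint from it. □

It follows that REBUILD produces communities with $f\le\alpha n$. Also, after a REPAIR that does not call REBUILD, every cluster is good or is an unchanged cluster outside $A$.

Call a cluster *counted at $j$* if $f>\theta\alpha n-j\alpha$. For $j>\eta n$ the bound in (I2) is automatic, since $Bj>n$. For $j\le\eta n$ no good cluster is counted. Thus REBUILD establishes both invariants. We now check the updates that do not call REBUILD, for $j\le\eta n$.

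**1–2. Edge Insertion and Deletion.** The function $f$ is unchanged on sets avoiding $u$ and $v$. All clusters other than $C_u$ and $C_v$ therefore remain communities with the same $f$. REPAIR creates only good communities, so no count increases.

**3. Vertex Insertion.** The function $f$ is unchanged on old sets, so (I1) persists. The threshold $\theta\alpha n$ rises by at least $\alpha$. For $j\ge1$, at most $B(j-1)+1\le Bj$ clusters are counted. For $j=0$ none is counted, since the new cluster has $f=\alpha$.

**4. Vertex Deletion.** Let $S$ be a cluster not containing $z$, and let $S'\subseteq S$. The value $f(S')$ drops by $c(S',\{z\})$, which is at most the drop in $f(S)$. So $S$ remains a community, and $f(S)$ does not increase. Lemma 7 then gives (I1) through all the calls to REPAIR.

The threshold $\theta\alpha n$ drops by less than $2\alpha$. After the first REPAIR, at most $B(j+2)$ clusters are therefore counted at $j$. Each further REPAIR removes a cluster of largest $f$ and creates only good clusters, so it lowers every positive count. After $2B$ such calls, the count at $j$ is at most $Bj$.

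*Proof of the quality guarantee in Theorem 1.* Criterion (1) follows from (I1) and Lemma 2. By (I2), every cluster has $f\le\theta\alpha n$. In exact mode this is (2).

In relaxed mode, (2) holds exactly if the update ended with REBUILD. Otherwise every cluster has $|S|\le n/2$, and
$$c(S)\le\alpha|V\setminus S|+(\varepsilon/4)\alpha n\le(1+\varepsilon)\alpha|V\setminus S|.\qquad□$$

### 3.5 A Case with Polylogarithmic Update Time

The dependence on the cluster size disappears under a stronger assumption. Say that a set has *expansion at least $\beta$* if it satisfies (1) with $\beta$ in place of $\alpha$.

**Proposition 1.** *Let $K\ge1$ be a known integer. Suppose that at all times $n\ge2K^3+K$ and no set of $K+1$ vertices has expansion at least $\alpha/2$. Then the components formed by the edges of weight at least $\alpha K$ satisfy (1) and (2). They can be maintained deterministically in $O(\log^2N)$ amortized time per edge update, with same-cluster queries in $O(\log N)$ time.*

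*Proof.* A set of at most $K+1$ vertices that is connected by such edges has expansion at least $\alpha$. Hence every component $S$ has at most $K$ vertices and satisfies (1).

Let $Z$ be the set of vertices $v\notin S$ with $c(\{v\},S)\ge\alpha/2$. Suppose some $Z'\subseteq Z$ has $|S\cup Z'|=K+1$. A bipartition of $S\cup Z'$ that splits $S$ costs at least $\alpha K$. Any other has a side $Q\subseteq Z'$ and costs at least $\alpha|Q|/2$. This contradicts the assumption, so $|Z|<K$.

Every edge leaving $S$ has weight below $\alpha K$. Thus
$$c(S)\le\alpha K^3+\alpha(n-|S|)/2\le\alpha(n-|S|).$$
The time bounds are those of dynamic connectivity [10]. □

## 4 Lower Bounds

**Theorem 2.** *Suppose an algorithm maintains some partition satisfying (1) and (2) under edge updates, and answers whether two vertices share a cluster. Let its preprocessing time be $p(n)$.*

1. *If updates and queries take amortized time $u(n)$ on graphs with $k_\alpha>n/2$, then a triangle in an $h$-vertex graph can be detected in time $O(p(n)+h^2+h\,u(n))$, where $n=O(h)$.*
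2. *If they take worst-case time $u(n)$ whenever $k_\alpha\le3$ before and after the operation, then two Boolean $h\times h$ matrices can be multiplied w.h.p. in time $\tilde O(p(n)+h^2u(n))$, where $n=O(h)$.*

The combinatorial Boolean matrix multiplication conjecture says that no combinatorial algorithm multiplies such matrices in time $O(h^{3-\delta})$ for a constant $\delta>0$. As usual, "combinatorial" is informal and excludes algebraic fast matrix multiplication, which our algorithm does not use. The conjecture implies the same statement for triangle detection [17].

Assume it, and consider combinatorial algorithms with $p(n)=O(n^{3-\delta})$. The graphs in part 1 are not critical and their clusters have at most $n$ vertices, so the exponent 2 in the exact mode cannot be lowered. Part 2 rules out a worst-case bound $\psi(k)\,n^{1-\delta}$ on all graphs, for any function $\psi$.

### 4.1 Encoding a Directed Network

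We use the standard representation of a directed cut function as an undirected cut function plus a linear term. Take a directed network on $V$ with integer capacities $a(x,y)$, distinct vertices $r$ and $z$, and an integer $d$. Assume no arc enters $r$. For $x,y\ne r$ define
$$w(x,y)=a(x,y)+a(y,x),$$
$$w(r,x)=\alpha+1+2a(r,x)+\sum_{y\ne r}\big(a(y,x)-a(x,y)\big)-2d\,[x=z].$$
Let $\mathrm{in}(Q)$ be the capacity of the arcs entering $Q$. Summing these weights gives, for $Q\subseteq V\setminus\{r\}$,
$$g(Q):=c(Q)-\alpha|Q|=|Q|+2\,\mathrm{in}(Q)-2d\,[z\in Q]. \tag{4}$$

Fix a polynomially bounded $\alpha$ that exceeds $n+2\sum_{x,y}a(x,y)+2|d|$ throughout the reduction. Then $w(r,x)>0$ and $|g(Q)|<\alpha$. Changing an arc changes at most three weights. Changing $d$, or an arc leaving $r$, changes just one.

**Lemma 8.** *Consider any partition satisfying (1) and (2), and let $Q$ range over the sets with $z\in Q$ and $r\notin Q$. If $\mathrm{in}(Q)\ge d$ for all $Q$, then $r$ and $z$ share a cluster. If $\mathrm{in}(Q)\le d-n$ for some $Q$ with $|Q|\le n/2$, then they do not.*

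*Proof.* Let $S$ be the cluster of $r$. Criterion (2) says that $g(V\setminus S)\le0$. By (4), either $S=V$, or $z\notin S$ and $\mathrm{in}(V\setminus S)<d$. This proves the first claim. Under the second hypothesis $g(Q)<0$, so $V$ violates (1). Hence $S\ne V$, and $z\notin S$. □

### 4.2 Proof of Theorem 2

**1. Large clusters.** We use the layered graph of Abboud and Vassilevska Williams [2]. Take four copies $v^1,\dots,v^4$ of each input vertex. For each edge $uv$ and each $i\le3$, add the arcs $u^i\to v^{i+1}$ and $v^i\to u^{i+1}$. Add $r$, $z$, and $4h+2$ padding vertices without arcs, so that $n=8h+4$. All arcs have capacity $n$, and $d=n$.

For each $v$ in turn, insert $r\to v^1$ and $v^4\to z$, query the pair $(r,z)$, and delete the two arcs. The vertex $z$ is reachable from $r$ exactly when $v$ lies in a triangle. If it is reachable, the first case of Lemma 8 applies. If not, the second case applies to the set of unreachable non-padding vertices. So $O(h)$ operations detect a triangle.

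Each padding vertex is a leaf attached to $r$ with weight $\alpha+1$. These leaves and $r$ form a community, so $k_\alpha>n/2$ at all times.

**2. Small clusters.** Let $W$ be the first matrix and $b$ a Boolean vector. Take vertices $r$, $z$, $x_1,\dots,x_h$, $y_1,\dots,y_h$, and $2h+2$ padding vertices. Thus $n=4h+4$. Put $L=2n$. Every vertex other than $r$ and $z$ has an arc of capacity 1 to $z$. In addition there are the following *large* arcs:

- $y_j\to z$, of capacity $6L$;
- $x_i\to y_j$, of capacity $4L$, if $W_{ij}=1$;
- $r\to y_j$, of capacity $4L$, if $b_j=1$.

In the *resting state*, $d=9hL$. A *test* of row $i$ makes two updates and one query. It adds a large arc $r\to x_i$ of capacity $9hL$. It then sets $d=\Delta-L$, where $\Delta=4L\sum_j(W_{ij}+b_j)\le8hL$. Finally it queries $(r,z)$. Call $j$ a *witness* if $W_{ij}=b_j=1$, and let $s$ be the number of witnesses.

For a set $S$ with $r\in S$ and $z\notin S$, let $\lambda(S)$ be the capacity of the large arcs leaving $S$. Then $\mathrm{in}(V\setminus S)=|S|-1+\lambda(S)$, and (4) gives
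$$f(S)-\alpha n=n-2+|S|+2\lambda(S)-2d. \tag{5}$$
At rest, $\lambda$ is minimized by $\{r\}$. During a test, a minimizer of $\lambda$ contains $x_i$, and the minimum is
$$\sum_j\min\{6L,\;4L(W_{ij}+b_j)\}=\Delta-2Ls.$$
It is attained by $S_0=\{r,x_i\}\cup\{y_j:j\text{ is a witness}\}$.

*The test detects witnesses.* If $s=0$, the first case of Lemma 8 applies. If $s\ge1$, let $Q$ consist of the non-padding vertices outside $S_0$. Then $|Q|\le n/2$ and $\mathrm{in}(Q)\le n+\Delta-2L=d-n$, so the second case applies.

*At rest, and throughout a test with $s=1$, we have $k_\alpha\le3$.* In these states (5) is negative for $\{r\}$ or $S_0$, respectively. Sets containing both $r$ and $z$ have $f\ge\alpha n$ by (4). Since $\lambda$ takes only multiples of $2n$, minimizing (5) means minimizing first $\lambda(S)$ and then $|S|$. Hence $|M_V(r)|\le3$.

For $v\ne r$ we have $f(\{v\})=2\alpha+g(\{v\})<3\alpha$. A larger set avoiding $r$ has $f(S)=2\alpha|S|+g(S)>3\alpha$, and a set containing $r$ has $f>\alpha(n-1)$. So $M_V(v)=\{v\}$, which proves the claim.

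*The reduction.* For each column of the second matrix and each $\nu=1,\dots,\lfloor\log_2h\rfloor+1$, repeat the following $O(\log h)$ times. Form $b$ by keeping each 1 of the column with probability $2^{-\nu}$, and install it with at most $h$ updates in the resting state. Test every row. Abort any test that runs for more than $3u(n)$ steps, and undo its memory changes afterwards in either case.

Report a 1 in the product exactly when some completed test for that row and column separates $r$ from $z$. A reported 1 is correct. Conversely, if the true entry is 1, then for a suitable $\nu$ exactly one witness survives with constant probability. That test has $k_\alpha\le3$ throughout, so it finishes in time. There are $\tilde O(h^2)$ operations in all. □

## 5 Conclusion

We have shown how to maintain the bicriteria of [6] in $\tilde O(k^2)$ time per update w.h.p., apart from erasing the edges of deleted vertices. The bound holds with exact criteria outside the critical window, and on all graphs if the inter-cluster criterion is relaxed by a factor $1+\varepsilon$. In particular, $m$ edge insertions take $\tilde O(mk^2)$ time under either condition, where $k$ is the maximum over the sequence.

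For the exact criteria on critical graphs we obtain no bound in terms of $k$, and Theorem 2 gives conditional evidence that no combinatorial algorithm with truly subcubic preprocessing can. We have not determined whether the algorithm can be made deterministic, or whether the relaxed problem admits update time sublinear in $k$.
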